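# Adversarial learning at the exact perturbation radius with dimension-free sample complexity guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margin bounds give dimension-free guarantees for adversarial learning, but they judge the learner against a weaker adversary than the one faced by the benchmark. For a single prescribed adversarial power this slack cannot be removed. We show that such powers are exceptional, and we determine what learning costs at the others. For Euclidean perturbations, $\widetilde O(\epsilon^{-2})$ samples suffice, in any dimension and under any distribution on the unit ball, to come within $\epsilon$ of the best linear classifier against the same adversary, on average over its power. The same rate holds at almost every power, and for the margin errors of kernel and multi-class classifiers. For $\ell_\infty$ perturbations in high dimension $d$, the sample complexity is $\widetilde\Theta(\epsilon^{-3}\log d)$, whereas $\widetilde O(\epsilon^{-2}\log d)$ samples suffice for the natural error. For every infinite-dimensional separable Banach space, we express the exponent of the sample complexity through the fat-shattering dimension of the caps of the dual ball. The lower bounds hold for all learners, including non-linear ones.

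## I. Introduction

A classifier trained against an adversary should come with a bound on how often that adversary succeeds on new data. Two kinds of bound are available. Those based on the VC dimension treat the adversary exactly, but for linear classifiers they grow with the number of features [2]. Those based on margins are free of the dimension, but they compare the error at one adversarial power with a loss at a larger power.

Bertolace, Gatsis and Margellos [1] follow the second route. They bound the robust error at power $\xi$, uniformly in $\xi$, by a surrogate loss that vanishes only at margin $2\xi$. They leave the choice of norm open, and conclude that robust and natural classifiers have sample complexities of the same order. We ask whether this conclusion survives when the learner and the benchmark face the same adversary. The answer depends on the norm. It is yes for the Hilbert norm behind their second-order cone program (SOCP), and no for the $\ell_\infty$ norm behind their linear program (LP).

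### A. Our methodology and contribution

We treat all adversarial powers together. Robust error is monotone in the power, so it can be steep at only a few powers. At the others, few examples lie just short of the required margin, and this lowers the variance of the estimates involved. Our contributions are the following.

- We give a post-processing procedure that removes the slack from margin guarantees. It accepts classifiers from any training method, and returns classifiers whose certified error matches the training error at the same power, on average over the power (Theorem III.1).
- In Hilbert spaces we obtain sample complexity $\widetilde O(\epsilon^{-2})$ for linear, kernel and multi-class classifiers (Theorem III.2). Margin bounds give $\epsilon^{-4}$ for this task.
- For an arbitrary norm we prove upper and lower bounds in terms of one geometric quantity, the cap dimension. Their exponents agree whenever the space is infinite-dimensional (Theorem III.3).
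- We compute these exponents. Robustness costs at most logarithmic factors in $\ell_p$ for $1<p<\infty$, and it costs a factor $1/\epsilon$ in $\ell_\infty$ (Corollary IV.1).

### B. Related work

At a fixed power, halfspaces in $\mathbb R^d$ are robustly learnable from $O(d/\epsilon^2)$ samples [2]. Every VC class is robustly learnable [3], and recent work gives bounds linear in the VC dimension [4], [5]. Dependence on $d$ persists on separated data [6]. Adversarial Rademacher bounds [7] concern surrogate losses, and the nonparametric rates of [8] assume smoothness and margin conditions.

Tolerant learning [9] lets the benchmark face an adversary that is stronger by some amount $\tau$. For halfspaces, margin theory then gives about $\tau^{-2}\epsilon^{-2}$ samples, with a factor $\log d$ for $\ell_\infty$ [10]–[12]. Our criterion needs $\tau\approx\epsilon$, so these bounds give $\epsilon^{-4}$. This is the rate $m^{-1/4}$ for margin distributions in [11]. In Hilbert spaces, a direct use of the coresets of [13], [14] improves it to $\epsilon^{-3}$.

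Several ingredients of our proofs are known. Monotonicity is used in [15] to find a good radius inside a tolerance interval. Our compression steps follow [13], [14], [16]. Chaining of bounds on differences of losses appears in [17]. The lower bound perturbs a density cell by cell, as in [18], and Lemma B.1 uses a blocking argument in the spirit of [19]. To our knowledge, the self-bounding chain in Theorem III.1, the cap dimension and the resulting rates are new.

## II. Learning against an adversary of given power

Let $X$ be a separable Banach space with dual unit ball $B^*$. Examples $z=(x,y)$, with $\|x\|\le1$, follow an unknown distribution $\mathbb P$. Labels lie in $\{-1,1\}$ unless stated otherwise. The learner sees $m$ independent examples, with empirical measure $\mathbb P_m$.

The letters $C,c$ denote positive absolute constants that may change between occurrences. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of the logarithm of their argument.

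### A. Robust error and the benchmark

The robust error of $h:X\to\mathbb R$ at power $\xi$ is
$$\mathcal R^\xi_{\rm rob}(h)=\mathbb P\{\exists\tilde x:\ \|\tilde x-x\|\le\xi,\ yh(\tilde x)\le0\}.$$
The predictors we construct have a measurable margin $g_h(z)\in[-1,1]$, which is $yh(x)$ in the binary case. For a class $\mathcal H$ of such predictors, put
$$\mathcal R^\xi(h)=\mathbb P\{g_h\le\xi\},\qquad \mathcal R^*(\xi)=\inf_{h\in\mathcal H}\mathcal R^\xi(h).$$
If $h$ is 1-Lipschitz, then $\mathcal R^\xi_{\rm rob}(h)\le\mathcal R^\xi(h)$.

Linear classifiers correspond to $\mathcal H=B^*$. For $\|w\|_*=1$ we also have $\mathcal R^{\xi'}(w)\le\mathcal R^\xi_{\rm rob}(w)$ for all $\xi'<\xi$, and for $\xi'=\xi$ if $X$ is reflexive. Thus $\mathcal R^*(\xi)$ is the best robust error of a linear classifier. This holds for all $\xi$ in reflexive spaces, and for all but countably many $\xi$ in general.

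**Definition II.1.** *Sample complexity.* Let $\mathcal H=B^*$. We write $m^*(\epsilon)$ for the least $m$ such that some learner, returning arbitrary classifiers $(\hat h_\xi)_{\xi\in[0,1]}$, satisfies for every $\mathbb P$
$$\mathbb E\int_0^1\big(\mathcal R^\xi_{\rm rob}(\hat h_\xi)-\mathcal R^*(\xi)\big)_+\,d\xi\le\epsilon .$$

The integral is the area by which the learner's error curve exceeds the best linear one.

**Remark II.1.** *Some powers must be excluded.* In $\ell_2$, fix $\xi\le1/2$ and unknown signs $\sigma_1,\dots,\sigma_n$. Let $\mathbb P$ be uniform on the examples $(e_i/2+\sigma_i\xi e_0,\ \sigma_i)$. The direction of $\mathbb E[yx]$ has margin $\sqrt{\xi^2+1/(4n)}$ on all of them, so $\mathcal R^*(\xi)=0$. The $i$th perturbation ball contains $e_i/2$ whatever $\sigma_i$ is. For random signs and $m\le n/2$, every learner therefore has expected robust error at least $1/4$. This is the robust shattering argument of [3].

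**Remark II.2.** *Uniform convergence fails on a whole interval of powers.* Let $yx=(e_0+e_i)/\sqrt2$, with $i$ uniform in $\{1,\dots,n\}$. For $\xi\le1/2$, take the unit vector $\sqrt2\,\xi e_0+t\sum_{i\text{ seen}}e_i$ with $t>0$. Its training error at power $\xi$ is zero, and its true error is at least $1-m/n$. A general guarantee must therefore modify the trained classifiers.

### B. Proposed approach: a chain of compressed classifiers

A *word* is a nonempty finite sequence whose letters are sample indices or a separator. A *reconstruction rule* is a fixed measurable map that takes a word, with its indices replaced by the corresponding examples, and returns a predictor.

**Definition II.2.** *Compression with tolerance.* The class $\mathcal H$ is $(M,\epsilon)$-compressible at sample size $m$ if some reconstruction rule has the following property. For every sample, every $h\in\mathcal H$ and all $\epsilon\le\tau\le\xi\le1$, there is a word of length at most $M/(\xi\tau)$ whose predictor has margin greater than $\xi-\tau$ at every sample point where $g_h>\xi$.

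Fix $\epsilon=2^{-J}$ with an integer $J\ge1$, and fix $\delta\in(0,1)$. Put
$$\Xi=\{\epsilon,2\epsilon,\dots,1\},\qquad \lambda=\log\frac{16(m+1)^2}{\delta}.$$
A *node* $\nu$ consists of a word, of length $|\nu|$, and a radius $r\in\{0,\epsilon,\dots,1-\epsilon\}$. Its loss $\ell_\nu(z)$ is $1$ if the word's predictor has margin at most $r$ at $z$, and $0$ otherwise. We add a *root* node with length $0$ and loss $0$. The cost of a step between nodes is
$$\pi(\nu,\nu')=\sqrt{2\gamma\,\mathbb P_m|\ell_\nu-\ell_{\nu'}|}+8\gamma,\qquad \gamma=\frac{(|\nu|+|\nu'|)\lambda}{m}.\tag{1}$$

The procedure has three steps.

1. For each $\xi\in\Xi$, train some $h_\xi\in\mathcal H$ by any method. Let $E(\xi)=\mathbb P_m\{g_{h_\xi}\le\xi\}$ be its training error.
2. For each $\xi\in\Xi$, let $\tau_0>\dots>\tau_n=\epsilon$ be the powers of two in $[\epsilon,\xi]$. Compress $h_\xi$ with tolerance $\tau_j$ to get a node $\nu_j$ of radius $\xi-\tau_j$. With $\nu_{-1}$ the root, assign to $\nu_j$ the bound
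$$\mathbb P_m\ell_{\nu_j}+\sum_{i=0}^j\pi(\nu_{i-1},\nu_i).\tag{2}$$
3. For $r\in[0,1]$, consider the nodes of radius at least $r$ from all the chains, and choose one with the smallest bound. Let $\hat h_r$ be its predictor, and let $G(r)$ be the minimum of its bound and $1$. If there is no such node, put $\hat h_r=h_1$ and $G(r)=1$.

The curve $G$ is computed from the data. It is nondecreasing and takes values in $[0,1]$.

## III. Main results

### A. Sample complexity bounds

#### 1) Compressible classes

Define the steepness of the benchmark at $\xi$ by
$$L(\xi)=\sup_{\xi'\in[0,1],\ \xi'\ne\xi}\frac{|\mathcal R^*(\xi')-\mathcal R^*(\xi)|}{|\xi'-\xi|}.$$
The function $\mathcal R^*$ is bounded and monotone, hence differentiable almost everywhere. So for every $\mathbb P$, the steepness is finite at almost every power.

**Theorem III.1.** *Removal of the tolerance.* Let $\mathcal H$ be $(M,\epsilon)$-compressible with $M\ge1$, and let $m\ge M\lambda J^3/\epsilon^2$. With probability at least $1-\delta$, the following hold for every choice of the trained classifiers.

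(a) $\mathcal R^\xi(\hat h_\xi)\le G(\xi)$ for all $\xi\in[0,1]$.

(b) The certified error matches the training error on average:
$$\frac1{|\Xi|}\sum_{\xi\in\Xi}\big(G(\xi)-E(\xi)\big)_+\le C\epsilon .$$

(c) If each $h_\xi$ minimizes the training error at power $\xi$ over $\mathcal H$, then
$$\int_0^1\big(\mathcal R^\xi(\hat h_\xi)-\mathcal R^*(\xi)\big)_+\,d\xi\le C\epsilon .$$

(d) If, in addition, the reconstruction rule returns only members of $\mathcal H$, then for all $\xi\in(0,1]$,
$$\mathcal R^\xi(\hat h_\xi)-\mathcal R^*(\xi)\le\frac{C(1+L(\xi))}{\xi}\,\epsilon .$$

*Proof.* Bernstein's inequality shows that (2) is a valid bound. The disagreement between consecutive nodes is then bounded through the increments of $G$ itself, which are small on average. The complete proof is in Appendix B-A. ∎

**Remark III.1.** *One power of the tolerance is free.* A classifier compressed to $1/\tau$ examples has estimation error about $(\tau m)^{-1/2}$. At a typical power, however, it disagrees with its predecessor in the chain on a fraction of the sample of order $\tau$. The step between them costs about $m^{-1/2}$ at every scale.

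#### 2) Euclidean, kernel-based and multi-class classifiers

Let $\mathbb H$ be a separable Hilbert space. Suppose that each example $z$ determines, measurably, a nonempty subset $V(z)$ of its unit ball. Consider
$$\mathcal H=\{w\in\mathbb H:\|w\|\le1\},\qquad g_w(z)=\inf_{v\in V(z)}\langle w,v\rangle.\tag{3}$$
This covers three cases.

- $V(z)=\{yx\}$ gives linear classifiers under Euclidean perturbations.
- $V(z)=\{y\psi(x)\}$ gives kernel classifiers with a feature map satisfying $\|\psi(x)\|\le1$. If $\psi$ is $B$-Lipschitz, then $\mathcal R^{B\xi}$ bounds the robust error at power $\xi$, as in [1].
- $V(z)=\{(e_y-e_j)\otimes\psi(x)/\sqrt2:\ j\ne y\}$ gives multi-class scores with $\sum_j\|w_j\|^2\le1$. Here $g_w$ is the usual multi-class margin divided by $\sqrt2$.

**Theorem III.2.** *Hilbert spaces.* The class (3) is $(8,\epsilon)$-compressible for all $\epsilon$ and $m$, by a rule that returns members of the class. Hence all four conclusions of Theorem III.1 hold with
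$$m=O\Big(\frac1{\epsilon^2}\log^3\frac1\epsilon\ \log\frac1{\epsilon\delta}\Big),$$
whatever the dimension and the number of classes.

*Proof.* The rule returns the maximum-margin classifier of a greedily chosen subsample. See Appendix B-B. ∎

In particular, for every distribution and almost every $\xi$, the excess error at the exact power $\xi$ is $O(\log^2m/\sqrt m)$ with probability at least $1-1/m$. The constant depends only on $\xi$ and $L(\xi)$.

#### 3) Linear classifiers under an arbitrary norm

We view subsets of $B^*$ as function classes on the unit ball of $X$. Their fat-shattering dimension $\mathrm{fat}_\gamma$ is recalled in Appendix A.

**Definition III.1.** *Cap dimension.* For $\|u\|=1$, let $\mathrm{Cap}(u,\Delta)=\{w\in B^*:\langle w,u\rangle\ge1-\Delta\}$. Put
$$\kappa(\gamma,\Delta)=\sup_{\|u\|=1}\mathrm{fat}_\gamma\big(\mathrm{Cap}(u,\Delta)\big),\qquad \kappa(\tau)=\kappa(\tau,\tau).$$

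A cap consists of classifiers that share a nearly optimal attack direction $u$.

**Theorem III.3.** *Arbitrary norms.* There are absolute constants $c,C,\epsilon_1>0$ such that the following holds for every $X$ and every $\epsilon\le\epsilon_1$. With
$$\bar\epsilon=C\epsilon\log\frac1\epsilon,\qquad K=\sup_{c\epsilon\le\tau\le1}\tau\,(1+\kappa(\tau)),$$
we have
$$\frac1{\bar\epsilon}\Big\lfloor\frac{c\,\kappa(\bar\epsilon)}{\log(1/\epsilon)}\Big\rfloor\ \le\ m^*(\epsilon)\ \le\ \frac{CK}{\epsilon^2}\log^8\frac K\epsilon .\tag{4}$$
The upper bound is achieved by medians of $O(\log m)$ linear classifiers. If $X$ is infinite-dimensional, then
$$\limsup_{\epsilon\to0}\frac{\log m^*(\epsilon)}{\log(1/\epsilon)}=1+\limsup_{\tau\to0}\frac{\log\kappa(\tau)}{\log(1/\tau)}.\tag{5}$$

*Proof.* For the upper bound, a few examples confine the maximum-margin classifier to a cap. Margin bounds on that cap give the compression needed in Theorem III.1. For the lower bound, a shattered cap provides many parallel attack lines, on each of which a linear classifier can place its threshold separately. See Appendices B-C to B-F. ∎

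**Remark III.2.** *Range of the price of robustness.* Lemma B.1 gives
$$\Big\lfloor\frac{\mathrm{fat}_{4\tau}(B^*)}{\lceil1/(2\tau)\rceil}\Big\rfloor\le\kappa(\tau)\le\mathrm{fat}_\tau(B^*).\tag{6}$$
If $\mathrm{fat}_\tau(B^*)$ has order $\tau^{-q}$, then the exponent in (5) lies between $q$ and $q+1$. Section IV shows that both ends occur.

### B. Classifier computation

In Theorems III.2 and III.3, reconstruction from a subsample $T$ solves
$$\max_{w,t}\ t\qquad\text{subject to}\qquad g_w(z)\ge t\ \ (z\in T),\quad \|w\|_*\le1.\tag{7}$$
This is an LP for $\ell_\infty$ perturbations. It is an SOCP in the three Hilbert cases above, and there it involves only kernel evaluations.

In the Hilbert cases, steps 2 and 3 of the procedure solve $O(\epsilon^{-2}\log(1/\epsilon))$ such programs, each with at most $8/\epsilon^2$ examples. Parts (a) and (b) of Theorem III.1 do not require optimal training, so they apply to the solutions of the SOCP in [1]. Parts (c) and (d) require minimizing a zero-one loss, and we make no efficiency claim for that step.

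## IV. Examples

To compare with natural learning, replace $\mathcal R^\xi_{\rm rob}(\hat h_\xi)$ in Definition II.1 by the natural error $\mathcal R^0_{\rm rob}(\hat h_\xi)$ and keep the benchmark. The margin bound of [11] gives expected excess $O((\mathfrak R_m+m^{-1/2})/\xi)$, where $\mathfrak R_m$ is the Rademacher complexity of $B^*$. Truncating at $1$ and averaging over $\xi$ costs one logarithm. The estimates in Appendix A then give the last column of the table below.

**Corollary IV.1.** For small $\tau$ and $\epsilon$, the following hold, with constants that may depend on $p$.

| Perturbation norm | Order of $\kappa(\tau)$ | Robust: $m^*(\epsilon)$ | Natural |
|---|---|---|---|
| $\ell_p$, $2\le p<\infty$ | $\tau^{-1}$ | $\widetilde\Theta(\epsilon^{-2})$ | $\widetilde O(\epsilon^{-2})$ |
| $\ell_p$, $1<p<2$ | $\tau^{-1/(p-1)}$ | $\widetilde\Theta(\epsilon^{-p/(p-1)})$ | $\widetilde O(\epsilon^{-p/(p-1)})$ |
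| $\ell_\infty^d$, $d\ge\max(\tau^{-5},\epsilon^{-5})$ | $\tau^{-2}\log d$ | $\widetilde\Theta(\epsilon^{-3}\log d)$ | $\widetilde O(\epsilon^{-2}\log d)$ |
| $X_r$, $2\le r\le\infty$ | $\tau^{-2+2/r}$ | $\widetilde\Theta(\epsilon^{-3+2/r})$ | $\widetilde O(\epsilon^{-2})$ |

Here $X_r$ is $\mathbb R\times\ell_2$ with dual norm $(|w_0|^r+\|w'\|_2^r)^{1/r}$.

*Proof.* We compute the cap dimensions in Appendix B-G and apply (4). ∎

Every $X_r$ is within a factor $\sqrt2$ of a Hilbert space, so all these spaces have the same worst-case Rademacher complexity up to constants. Their robust exponents nevertheless fill the interval $[2,3]$. The order of the Rademacher complexity therefore does not determine the cost of learning at the exact power.

## V. Conclusion

The slack in margin guarantees is needed only at exceptional adversarial powers. On average over the power, the cost of exact robustness is governed by the caps of the dual ball. Up to logarithms, it matches the natural cost for $\ell_p$ with $1<p<\infty$, and exceeds it by a factor $1/\epsilon$ for $\ell_\infty$.

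Three points remain open. We have not optimized the logarithms. The two sides of (4) can differ when $\tau\kappa(\tau)$ peaks far above the scale $\epsilon$, as it does in a fixed finite dimension. Finally, we do not know whether a single linear classifier attains the upper bound for every norm.

## Appendix A. Definitions and known theorems

**Definition A.1.** A class $F$ *$\gamma$-shatters* $x_1,\dots,x_n$ if there are levels $c_1,\dots,c_n$ such that, for each $\sigma\in\{-1,1\}^n$, some $f\in F$ satisfies $\sigma_i(f(x_i)-c_i)\ge\gamma$ for all $i$. The supremum of such $n$ is $\mathrm{fat}_\gamma(F)$.

**Theorem A.1** (consequence of [10, Theorem 2]). Let $F$ be a class of real functions on a finite set carrying a distribution $D$. Let $0<\gamma<1$ and $\mathrm{fat}_{\gamma/16}(F)\le n$, with $n\ge2$. There is a set $T$ of at most $Cn\log^2n$ points such that every $f\in F$ with $f\ge\gamma$ on $T$ has $D\{f\le0\}\le1/4$.

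Indeed, on $k$ independent points and at constant confidence, the cited theorem bounds the error by the empirical margin error plus $C\sqrt{n\log^2k/k}$.

We also use four standard facts. For $1<p<\infty$, let $q=\max(2,p/(p-1))$.

- *Uniform convexity* [20]. In the unit ball of the dual of $\ell_p$, $\|(w+w')/2\|_*\le1-c_p\|w-w'\|_*^q$.
- *Random signs* [21]. For $\|x_i\|\le1$, the quantity $\mathbb E\|\sum_{i\le n}\sigma_ix_i\|$ is at most $C_pn^{1-1/q}$ in $\ell_p$, and at most $\sqrt{2n\log(2d)}$ in $\ell_\infty^d$.
- *Dvoretzky's theorem* [21]. For every $n$, an infinite-dimensional Banach space contains $x_1,\dots,x_n$ with $\frac12\|t\|_2\le\|\sum_it_ix_i\|\le\|t\|_2$ for all $t\in\mathbb R^n$.
- *Small sample spaces* [22]. For every $b$, some multiset $\Omega\subset\{-1,1\}^b$ of size at most $Cb^2$ has unbiased, 4-wise independent coordinates.

## Appendix B. Proofs of main results

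### A. Proof of Theorem III.1

*Step 1: one deviation bound for all pairs of nodes.* We show that, with probability at least $1-\delta/2$,
$$(\mathbb P-\mathbb P_m)(\ell_{\nu'}-\ell_\nu)\le\pi(\nu,\nu')\tag{8}$$
for all nodes $\nu,\nu'$ with $\nu'$ not the root.

Fix the two words and radii, and let $\gamma$ be as in (1). Condition on the examples named in the words. There are at most $\gamma m$ of them, and they determine $f=\ell_{\nu'}-\ell_\nu$. Replace them by fresh independent examples, and let $\mathbb P'_m$ be the resulting empirical measure.

Put $v=\mathbb P|f|$ and $v'=\mathbb P'_m|f|$. By the inequalities of Bernstein and Chernoff, outside an event of probability $2e^{-\gamma m}$,
$$(\mathbb P-\mathbb P'_m)f\le\sqrt{2v\gamma}+\tfrac43\gamma,\qquad v\le v'+\sqrt{2v\gamma}.$$
The second inequality gives $\sqrt v\le\sqrt{v'}+\sqrt{2\gamma}$. Moreover, $v'\le\mathbb P_m|f|+\gamma$ and $|\mathbb P_mf-\mathbb P_m'f|\le2\gamma$. Combining these gives (8), since $\frac43+2+\sqrt2+2<8$.

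Since $1/\epsilon\le m$, at most $m(m+1)^k$ nodes have length $k\ge1$. The sum of $e^{-\lambda|\nu|}$ over non-root nodes is therefore at most $\delta/15$. The total failure probability is at most $2(1+\delta/15)\delta/15\le\delta/2$.

Summing (8) along a chain shows that (2) is at least $\mathbb P\ell_{\nu_j}$. Since $\mathcal R^\xi(h)$ is nondecreasing in $\xi$, part (a) follows.

*Step 2: the cost of a chain.* This step and the next are deterministic. Fix $\xi\in\Xi$ and its chain. Put
$$\eta^2=\frac{2M\lambda}m\le\frac{2\epsilon^2}{J^3},\qquad\gamma_j=\frac{\eta^2}{\xi\tau_j},\qquad\Gamma=\sum_{j=0}^n\pi(\nu_{j-1},\nu_j).$$
The parameter $\gamma$ of the step into $\nu_j$ is at most $\gamma_j$, and $\gamma_{j+1}=2\gamma_j$.

Let $\mu_j=E(\xi)-\mathbb P_m\ell_{\nu_j}$ for $j\ge-1$. On the sample, every node of the chain errs only where $h_\xi$ errs at power $\xi$. Hence $0\le\mu_j\le1$ and
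$$\mathbb P_m|\ell_{\nu_j}-\ell_{\nu_{j-1}}|\le\mu_j+\mu_{j-1}.$$
It follows that
$$\Gamma\le\sqrt{2\gamma_0}+(2+\sqrt2)\sum_{j=0}^n\sqrt{\gamma_j\mu_j}+16\gamma_n.\tag{9}$$

The node $\nu_j$ is a candidate in the definition of $G(\xi-\tau_j)$. Therefore
$$G(\xi-\tau_j)\le E(\xi)-\mu_j+\Gamma.\tag{10}$$
With $b_j=(E(\xi)-G(\xi-\tau_j))_+$, this gives $\mu_j\le b_j+\Gamma$.

Substitute this in (9). We have $\sum_j\sqrt{\gamma_j}\le(2+\sqrt2)\sqrt{\gamma_n}$, and
$$(2+\sqrt2)^2\sqrt{\gamma_n\Gamma}\le\Gamma/2+72\gamma_n.$$
Moving $\Gamma/2$ to the left and using $\tau_0>\xi/2$, we obtain
$$\Gamma\le\frac{4\eta}\xi+7\eta\sum_{j=0}^n\sqrt{\frac{b_j}{\xi\tau_j}}+\frac{176\eta^2}{\xi\epsilon}.\tag{11}$$
Taking $j=n$ in (10) also gives
$$G(\xi-\epsilon)\le E(\xi)+\Gamma.\tag{12}$$

*Step 3: averaging over the power.* For a power of two $\tau\in[\epsilon,1]$, let $\omega(\xi,\tau)=G(\xi)-G(\xi-\tau)$ if $\xi\ge\tau$, and let it be zero otherwise. Write $\mathrm{avg}$ for the average over $\xi\in\Xi$.

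Each increment of $G$ between neighbouring grid points occurs in at most $\tau/\epsilon$ of the terms $\omega(\xi,\tau)$. Thus $\mathrm{avg}\,\omega(\xi,\tau)\le\tau$. Also $\mathrm{avg}(1/\xi)\le1+\log(1/\epsilon)\le2J$. By Cauchy–Schwarz,
$$\mathrm{avg}\sqrt{\frac{\omega(\xi,\tau)}{\xi\tau}}\le\sqrt{2J}.$$

Only powers with $G(\xi)>E(\xi)$ contribute to (b). At such a power, $b_j\le\omega(\xi,\tau_j)$, and (12) gives $G(\xi)-E(\xi)\le\omega(\xi,\epsilon)+\Gamma$. There are $J+1\le2J$ values of $\tau$. Hence (11) yields
$$\mathrm{avg}\,(G-E)_+\le\epsilon+8\eta J+14\eta J\sqrt{2J}+\frac{352\eta^2J}\epsilon\le C\epsilon .$$
This proves (b).

*Step 4: empirical minimizers.* For each $\xi\in\Xi$, fix in advance a member of $\mathcal H$ with error at most $\mathcal R^*(\xi)+\epsilon$. By Hoeffding's inequality, with probability at least $1-me^{-\lambda}\ge1-\delta/2$, each has training error at most its true error plus $\sqrt{\lambda/(2m)}\le\epsilon$. For empirical minimizers we then have
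$$E(\xi)\le\mathcal R^*(\xi)+2\epsilon\qquad(\xi\in\Xi).\tag{13}$$
For $r\in(\xi-\epsilon,\xi]$, part (a) and monotonicity give
$$\mathcal R^r(\hat h_r)-\mathcal R^*(r)\le(G(\xi)-E(\xi))_++2\epsilon+\mathcal R^*(\xi)-\mathcal R^*(\xi-\epsilon).$$
The right side is nonnegative. Integrating over $r$ proves (c).

*Step 5: a fixed power.* Under the assumption of (d), part (a) gives $G\ge\mathcal R^*$. Fix $r\in(0,1]$ and write $L=L(r)$.

If $r>1-\epsilon$, then $\mathcal R^*(1)=1$ implies $\mathcal R^*(r)\ge1-L\epsilon$, and (d) holds.

Otherwise take $\xi\in\Xi\cap[r+\epsilon,r+2\epsilon)$. By (13),
$$b_j\le2\epsilon+\mathcal R^*(\xi)-\mathcal R^*(\xi-\tau_j)\le(2+3L)\tau_j.$$
So (11) gives $\Gamma\le C(1+L)\epsilon/r$. By (12) and (13),
$$\mathcal R^r(\hat h_r)\le G(\xi-\epsilon)\le\mathcal R^*(r)+2L\epsilon+2\epsilon+\Gamma .$$
This proves (d). ∎

### B. Proof of Theorem III.2

For a nonempty set $T$ of examples, let $u_T$ be the point of least norm in the closed convex hull of $\bigcup_{z\in T}V(z)$. The rule returns $w_T=u_T/\|u_T\|$, where $T$ is the set named in the word. It returns $0$ if $T$ is empty or $u_T=0$.

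Let $I$ be the set of sample points where the given classifier has margin greater than $\xi$. If $I$ is empty, use a single separator. Otherwise start with one point of $I$. While some $z\in I$ has $g_{w_T}(z)\le\xi-\tau$, add it to $T$.

Put $\rho=\|u_T\|$ and $a=\rho-(\xi-\tau)$. Since $T\subset I$, we have $\xi<\rho\le1$, and so $\tau<a\le1$.

When $z$ is added, weak compactness gives a point $v$ in the closed convex hull of $V(z)$ with $\langle w_T,v\rangle\le\rho-a$. For $s=\rho a/4$,
$$\|u_T+s(v-u_T)\|^2\le\rho^2-2s\rho a+4s^2=\rho^2(1-a^2/4).$$
The new value $a'$ therefore satisfies $a'\le a-\xi a^2/8$. This implies $1/a'\ge1/a+\xi/8$.

Since $1/a$ stays in $[1,1/\tau)$, the process stops with
$$|T|\le1+\frac8\xi\Big(\frac1\tau-1\Big)\le\frac8{\xi\tau}.\qquad∎$$

### C. Properties of the cap dimension

**Lemma B.1.**

(i) The function $\kappa(\tau)$ is nonincreasing.

(ii) For $0<\Delta<1$ and every integer $k\ge1$, $\ \kappa(\gamma,\Delta/k)\ge\lfloor\kappa(\gamma,\Delta)/k\rfloor$.

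(iii) Inequality (6) holds.

*Proof.* For a unit vector $u$, choose $w_u\in B^*$ with $\langle w_u,u\rangle=1$.

(i) For $0<t\le1$, the map $w\mapsto tw+(1-t)w_u$ sends $\mathrm{Cap}(u,\tau)$ into $\mathrm{Cap}(u,t\tau)$. It turns $\tau$-shattering into $t\tau$-shattering.

(ii) Let $\mathrm{Cap}(u,\Delta)$ $\gamma$-shatter $nk$ points $x_i$, with levels $c_i$. Split the points into $k$ blocks of size $n$. Put $Q_0=\{w\in X^*:\langle w,u\rangle\ge1-\Delta\}$. For $l=1,\dots,k$, define
$$Q_l=\{w\in Q_{l-1}:\ \sigma_i(\langle w,x_i\rangle-c_i)\ge\gamma\ \text{ for all $i$ in block } l\}.$$
Write $r_l$ for the least norm in $Q_l$, which is attained by weak* compactness. At stage $l$, choose the signs of block $l$ so that $r_l$ is as large as possible.

Shattering gives $0<1-\Delta\le r_0\le\dots\le r_k\le1$. Hence $r_l-r_{l-1}\le\Delta/k$ for some $l$.

The set $Q_{l-1}$ is defined by finitely many vectors, which span a subspace $Y$. By Hahn–Banach, its restriction to $Y$ is a convex set in $Y^*$ with least norm $r_{l-1}>0$. Separating this set from the open ball of radius $r_{l-1}$ gives a unit vector $u'\in Y$ with $\langle w,u'\rangle\ge r_{l-1}$ on $Q_{l-1}$.

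By the maximal choice of signs, every sign pattern on block $l$ is realized by some $w\in Q_{l-1}$ with $\|w\|_*\le r_l$. The functionals $w+(1-r_l)w_{u'}$ lie in $\mathrm{Cap}(u',\Delta/k)$. They $\gamma$-shatter block $l$, with shifted levels.

(iii) The upper bound is immediate. For the lower bound, $\mathrm{Cap}(u,\frac12)$ contains $\frac34w_u+\frac14B^*$, so $\kappa(\tau,\frac12)\ge\mathrm{fat}_{4\tau}(B^*)$. Apply (ii) with $k=\lceil1/(2\tau)\rceil$. ∎

### D. Proof of the upper bound in Theorem III.3

For a nonempty finite set $T$ of examples, the minimax theorem gives
$$\rho(T):=\max_{w\in B^*}\min_{(x,y)\in T}y\langle w,x\rangle=\min\big\{\|u\|:\ u\in\mathrm{conv}\{yx:(x,y)\in T\}\big\}.$$
Let $w_T$ be a maximizer, and put $w_\emptyset=0$. The choice can be made measurably, because $B^*$ is weak* compact and metrizable.

The reconstruction rule splits a word at its separators into groups $T_1,\dots,T_N$. It returns
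$$h(x)=\operatorname{median}_j\ \langle w_{T_j},x\rangle .$$
This function is 1-Lipschitz, and $yh(x)$ is the median of the $N$ margins.

**Lemma B.2.** Let $0<\tau\le\xi\le1$, let $I$ be a finite set of examples with $\rho(I)>\xi$, and put $n=17(1+\kappa(\tau/32))/\xi$. For every distribution $D$ on $I$, there is $T\subset I$ with
$$|T|\le Cn\log^2n\,\log(2/\tau),\qquad D\{y\langle w_T,x\rangle\le\xi-\tau\}\le\tfrac14 .$$

*Proof.* Start with a one-point set $T\subset I$. At each round put $\rho=\rho(T)>\xi$ and $a=\rho-(\xi-\tau)$, so that $\tau<a\le\rho\le1$. Choose $u$ of norm $\rho$ in the convex hull above, and let
$$F=\{w\in B^*:\langle w,u\rangle\ge\rho-a/2\}=\mathrm{Cap}\Big(\frac u\rho,\frac a{2\rho}\Big).$$

The depth $\Delta=a/(2\rho)$ is at most $1/2$. With $k=\lceil16/\xi\rceil$ we have $\Delta/k\le a/32$. Lemma B.1 gives
$$\mathrm{fat}_{a/32}(F)<k\,(1+\kappa(a/32))\le n .$$

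Apply Theorem A.1, with $\gamma=a/2$, to the functions $\langle w,yx\rangle-(\xi-\tau)$ for $w\in F$. It gives $T'\subset I$ of size at most $Cn\log^2n$. Every $w\in F$ with margin at least $\rho-a/2$ on $T'$ then satisfies $D\{y\langle w,x\rangle\le\xi-\tau\}\le1/4$.

There are two cases. Suppose first that $\rho(T\cup T')\ge\rho-a/2$. Then $w_{T\cup T'}$ has margin at least $\rho-a/2$ on $T$, so it belongs to $F$. It has that margin on $T'$ as well, so $T\cup T'$ is the required set.

Otherwise replace $T$ by $T\cup T'$, which at least halves $a$. Since $a$ stays in $(\tau,1]$, there are at most $1+\log_2(1/\tau)$ rounds. ∎

Now let $I$ be the set of sample points where a given $w\in B^*$ has margin greater than $\xi$. The case $I=\emptyset$ is trivial.

By Lemma B.2 and the minimax theorem, there is a distribution over sets $T\subset I$ of the stated size with the following property. Each point of $I$ has margin greater than $\xi-\tau$ under $w_T$ with probability at least $3/4$.

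Draw $N$ such sets independently, where $N$ is the least odd integer above $8\log m$. By Hoeffding's inequality, a given point fails for half or more of them with probability at most $e^{-N/8}<1/m$. So for some outcome, the median has margin greater than $\xi-\tau$ on all of $I$.

Choose a power of two $\epsilon_0$ comparable to $\epsilon$, small enough that the bound in Theorem III.1(c) is at most $\epsilon/2$. Choose $c$ in the definition of $K$ so that $c\epsilon\le\epsilon_0/32$. For $\epsilon_0\le\tau\le\xi$, we then have $n\le544K/(\xi\tau)$. Thus $B^*$ is $(M,\epsilon_0)$-compressible with
$$M=CK\log^3(K/\epsilon)\log(2m).$$

Take $\delta=\epsilon/2$. The hypothesis of Theorem III.1 holds for $m=\lceil C'K\epsilon^{-2}\log^8(K/\epsilon)\rceil$, with $C'$ a large absolute constant. Since the outputs are 1-Lipschitz, part (c) bounds the expectation in Definition II.1 by $\epsilon/2+\delta=\epsilon$. ∎

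### E. Proof of the lower bound in Theorem III.3

Fix $0<\tau<1$, and put
$$N=\Big\lceil\frac4\tau\Big\rceil,\quad p=\frac1{2N},\quad\beta=\frac1{4(\log N+2)},\quad k=\Big\lceil\frac{240}\beta\Big\rceil,\quad\Delta=\frac\tau k .$$
Then $\tau/10\le p\le\tau/8$ and $\Delta\le\beta p/24$. Let $n$ be an integer with $1\le n\le\kappa(\tau)/k$, and let $m\le8n/\tau$. We show that every learner has expected integrated excess at least $\beta\tau/1280$ for some distribution.

*Step 1: lines with separately adjustable thresholds.* By Lemma B.1(ii), some $\mathrm{Cap}(u,\Delta)$ $\tau$-shatters points $x_1,\dots,x_n$. The levels satisfy $|c_i|\le1$. Put $v_i=(x_i-c_iu)/4$, so that $\|v_i\|\le1/2$.

If $w$ in the cap realizes the pattern $\sigma$, then
$$\sigma_i\langle w,v_i\rangle\ge(\tau-\Delta)/4\ge\tau/8 .$$
Dividing $w$ by $\langle w,u\rangle$ preserves these inequalities and places it in the convex set
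$$W=\{w:\ \langle w,u\rangle=1,\ \|w\|_*\le1+2\Delta\}.$$

The convex hull of the resulting $2^n$ vectors $(\langle w,v_i\rangle)_i$ has support function at least $(\tau/8)\|\cdot\|_1$. It therefore contains the cube $[-\tau/8,\tau/8]^n$. So for every $t\in[-p,p]^n$, some $w\in W$ has $\langle w,v_i\rangle=t_i$ for all $i$.

*Step 2: the distributions.* Split $[0,1/2]$ into $N$ cells of length $p$. Draw independent uniform signs $\theta_{il}$ for $i\le n$ and $l\le N$.

Given $\theta$, generate an example by choosing $i$ and $y$ uniformly and setting $x=v_i+ysu$. The position $s\in[0,1/2]$ is drawn as follows.

- If $y=-1$, then $s$ is uniform.
- If $y=1$, then $s$ has density $2(1-\beta\theta_{il})$ on the first half of cell $l$, and $2(1+\beta\theta_{il})$ on the second half.

We have $\|x\|\le1$. For $y=1$, the distribution function of $s$ on line $i$ is
$$F_i(s)=2s-\beta p\,f_i(s).$$
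On cell $l$, the function $f_i$ equals $\theta_{il}$ times the tent that is $0$ at the endpoints and $1$ at the midpoint.

Fix $\xi\in[1/8,1/4]$ for the next two steps.

*Step 3: the best linear classifier.* Let $l$ be a cell containing $\xi$. Choose $t_i$ so that $\xi-t_i$ is the midpoint of this cell if $\theta_{il}=1$, and its left endpoint otherwise. Then $|t_i|\le p\le\xi$. Take the corresponding $w\in W$.

On line $i$ we have $y\langle w,x\rangle=s+yt_i$. The classifier $w/\|w\|_*$ errs at power $\xi$ only if $s+yt_i\le\xi\|w\|_*\le\xi+\Delta/2$. The density of $F_i$ is at most $4$, so
$$\mathcal R^*(\xi)\le\frac1{2n}\sum_i\big[F_i(\xi-t_i)+2(\xi+t_i)+3\Delta\big].$$
Each $f_i(\xi-t_i)$ is $0$ or $1$ with equal probability. Averaging over $\theta$ gives
$$\mathbb E\,\mathcal R^*(\xi)\le2\xi-\frac{\beta p}4+\frac{3\Delta}2\le2\xi-\frac{3\beta p}{16}.\tag{14}$$

*Step 4: an arbitrary learner.* Let $h$ be any classifier. Let $a_i$ be the infimum of those $s\in[0,1/2]$ for which $h$ is robustly correct at $(v_i+su,1)$. Define $b_i$ likewise for $(v_i-su,-1)$. If a set is empty, use the value $1/2$.

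The perturbation balls around $v_i+su$ and $v_i-s'u$ meet when $s+s'\le2\xi$. Together with $2\xi\le1/2$, this gives $a_i+b_i\ge2\xi$. Consequently,
$$\mathcal R_{\rm rob}^\xi(h)\ge\frac1{2n}\sum_i\big[F_i(a_i)+2b_i\big]\ge2\xi-\frac{\beta p}{2n}\sum_if_i(a_i).\tag{15}$$

We may reveal the triples $(i,y,s)$ to the learner. Let $Z_{il}$ count the positive examples on line $i$ in cell $l$. Each of these multiplies the posterior odds of $\theta_{il}$ by $(1+\beta)/(1-\beta)$ or by its inverse, and the other examples leave the odds unchanged. Hence
$$\big|\mathbb E[\theta_{il}\mid\text{sample}]\big|\le\tanh(Z_{il}\operatorname{artanh}\beta)\le\beta Z_{il}.$$

Each $Z_{il}$ is binomial with mean $m/(2nN)\le1$. Therefore
$$\mathbb E\max_lZ_{il}\le\log\sum_l\mathbb Ee^{Z_{il}}\le\log N+2 .$$

For $h=\hat h_\xi$, the point $a_i$ depends only on the sample and on the learner's own randomness. Thus $\mathbb Ef_i(a_i)\le\beta(\log N+2)=1/4$, and (15) gives
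$$\mathbb E\,\mathcal R^\xi_{\rm rob}(\hat h_\xi)\ge2\xi-\frac{\beta p}8.\tag{16}$$

*Step 5: conclusion.* By (14) and (16), the expected excess is at least $\beta p/16\ge\beta\tau/160$ at every $\xi\in[1/8,1/4]$. So for some $\theta$, the expected integrated excess is at least $\beta\tau/1280$.

Take $\tau=\bar\epsilon$. For $C$ large and $\epsilon$ small, we have $\beta\tau/1280>\epsilon$ and $k=O(\log(1/\epsilon))$. This gives the lower bound in (4). ∎

### F. Proof of (5)

Let $\alpha=\limsup_{\tau\to0}\log\kappa(\tau)/\log(1/\tau)$, and take the vectors given by Dvoretzky's theorem. For each sign pattern, the functional $x_i\mapsto\sigma_i/(2\sqrt n)$ has norm at most one on their span, so it extends to a member of $B^*$. Thus $\mathrm{fat}_\tau(B^*)\ge\lfloor1/(4\tau^2)\rfloor$, and (6) gives $\alpha\ge1$.

If $\alpha$ is finite, it follows that $K\le\epsilon^{1-\alpha-o(1)}$. The upper bound in (4) then gives $m^*(\epsilon)\le\epsilon^{-1-\alpha-o(1)}$.

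Conversely, $\bar\epsilon=\epsilon^{1+o(1)}$, and $\bar\epsilon$ takes every sufficiently small positive value. Apply the lower bound in (4) along values of $\bar\epsilon$ that realize $\alpha$. This shows that the left side of (5) is at least $1+\alpha$, also when $\alpha=\infty$. ∎

### G. Proof of Corollary IV.1

Suppose that a set of functionals of diameter $R$ $\tau$-shatters $x_1,\dots,x_n$. Sum the shattering inequalities, average over $\sigma$, and subtract a fixed member of the set. This gives
$$n\tau\le R\ \mathbb E\Big\|\sum_i\sigma_ix_i\Big\|.\tag{17}$$
Note also that the midpoint of two points of $\mathrm{Cap}(u,\tau)$ has norm at least $1-\tau$.

*The spaces $\ell_p$.* Let $q=\max(2,p/(p-1))$. By uniform convexity, caps of depth $\tau$ have diameter at most $C_p\tau^{1/q}$. Then (17) gives $\kappa(\tau)\le C_p\tau^{1-q}$.

For the reverse bound, $\mathrm{fat}_\tau(B^*)\ge c_p\tau^{-q}$ for small $\tau$. For $p\ge2$ this was shown in Appendix B-F. For $p<2$, shatter $e_1,\dots,e_n$ with the functionals $n^{-1/q}\sigma$. Now (6) gives $\kappa(\tau)\ge c_p\tau^{1-q}$.

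*The space $\ell_\infty^d$.* Inequality (17) with $R=2$ gives $\kappa(\tau)\le8\log(2d)/\tau^2$.

For the reverse bound, take $u=(1,\dots,1)$. Every cap at $u$ contains the probability simplex. Let $b=\lfloor1/(3\tau^2)\rfloor$, let $\Omega\subset\{-1,1\}^b$ be as in Appendix A, and let $k=\lfloor\log_2(d/|\Omega|)\rfloor$. For small $\tau$ and $d\ge\tau^{-5}$, we have $k\ge c\log d$.

Index $|\Omega|2^k$ of the coordinates by $(\omega,s)\in\Omega\times\{-1,1\}^k$. For $i\le b$ and $j\le k$, put $x_{ij}(\omega,s)=\omega_is_j$, and set the remaining coordinates to zero.

Fix signs $\sigma_{ij}$ and a probability vector $(t_{ij})$. By 4-wise independence and the inequality $\mathbb E|U|\ge(\mathbb EU^2)^{3/2}/(\mathbb EU^4)^{1/2}$,
$$\max_{\omega,s}\sum_{i,j}t_{ij}\sigma_{ij}\omega_is_j\ \ge\ \sum_j\mathbb E_\omega\Big|\sum_it_{ij}\sigma_{ij}\omega_i\Big|\ \ge\ \sum_j\frac{\|t_{\cdot j}\|_2}{\sqrt3}\ \ge\ \frac1{\sqrt{3b}}\ \ge\ \tau .$$
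By the minimax theorem, some $w$ in the simplex has $\sigma_{ij}\langle w,x_{ij}\rangle\ge\tau$ for all $i,j$. Hence $\kappa(\tau)\ge bk\ge c\,\tau^{-2}\log d$.

*The spaces $X_r$.* For finite $r\ge2$, the parallelogram law in each factor gives
$$\Big\|\frac{w+\tilde w}2\Big\|_*^r+\Big\|\frac{w-\tilde w}2\Big\|_*^r\le\frac{\|w\|_*^r+\|\tilde w\|_*^r}2 .$$
So caps of depth $\tau$ have diameter at most $2(r\tau)^{1/r}\le3\tau^{1/r}$. For $r=\infty$ their diameter is at most $2$.

The norm of $X_r$ lies between the Euclidean norm and $\sqrt2$ times it, so $\mathbb E\|\sum_i\sigma_ix_i\|\le\sqrt{2n}$. Then (17) gives $\kappa(\tau)\le18\tau^{2/r-2}$.

Conversely, the cap at $u=(1,0)$ contains every $(1-\tau,w')$ with $\|w'\|_2\le\tau^{1/r}$. These functionals $\tau$-shatter $\lfloor\tau^{2/r-2}\rfloor$ basis vectors of $\ell_2$.

Substituting these estimates in (4) gives the robust column of the table. ∎
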